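# Sharp limits on the convergence of the improved Dai–Kou conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Liu and Dai proved that their limited memory Dai–Kou algorithm satisfies $\liminf\|g_k\|=0$. We determine when this can be improved to $\lim\|g_k\|=0$ for all admissible stepsizes. Let $m\ge2$ be the memory and $R\ge2$ the restart period. The improvement fails in every dimension $n>m$. Under the standard Wolfe conditions, it holds if the objective function has a Łojasiewicz exponent below $\theta_R=1/(2-2^{1-\lfloor R/2\rfloor})$ at the cluster points, and for $n\ge m+2$ it can fail at $\theta_R$. In particular, it holds for bounded Wolfe runs on polynomials if $R\le3$. For every $R\ge4$ and $n\ge4m+11$, we construct a polynomial and a bounded strong Wolfe run in which $R-3$ of every $R$ gradients stay away from zero. The same run shows that the lower limit in the Gilbert–Nocedal theorem for PRP+ cannot be replaced by a limit.

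**Keywords** Conjugate gradient algorithm · Limited memory · Restart · Łojasiewicz inequality · Counterexample

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ has a continuous gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The letter $C$ denotes positive constants independent of $k$.

A conjugate gradient (CG) algorithm sets $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$. The Polak–Ribière–Polyak and Dai–Kou parameters are
$$\beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{DK}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}.$$
For $0<\delta<\sigma<1$, the standard Wolfe conditions are
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1}$$
The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. Dai and Kou [4] relaxed (1) to the improved Wolfe conditions
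$$f_{k+1}\le f_k+\min\{\epsilon|f_k|,\ \delta g_k^Ts_k+\bar\eta_k\},\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2}$$
where $\epsilon>0$ and $\{\bar\eta_k\}$ is positive and summable.

For nonconvex functions, Gilbert and Nocedal [2] proved that the PRP+ method, with $\beta_k=\max\{\beta_k^{PRP},0\}$ and a suitable line search, satisfies
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$
Hager and Zhang [3] and Dai and Kou [4] reached the same conclusion for their methods. Following the limited memory method of [5], Liu, Liu and Dai [1] added to the Dai–Kou algorithm a test for loss of orthogonality and a quasi-Newton iteration in the span of the last $m$ directions. Their algorithm also restarts with a period $R$. With all these safeguards, its convergence theorem still gives (3), which leaves open whether every cluster point is stationary, that is, whether
$$\lim_{k\to\infty}\|g_k\|=0. \tag{4}$$

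Stronger conclusions are known in other settings. Grippo and Lucidi [6] obtained (4) for the PRP method with a special line search that keeps the steps short. Absil, Mahony and Andrews [7] proved that bounded Wolfe iterates converge on analytic functions if the directions satisfy a uniform angle condition. CG directions need not satisfy that condition.

On the negative side, Powell [8] made the untruncated PRP method cycle. Dai [9] gave a polynomial counterexample for BFGS, and further quasi-Newton examples are in [10–12]. We borrow from [8–10] the plan of prescribing iterates that approach a polygon and then interpolating. In those examples (3) itself fails, so they cannot be runs of a restarted method. A counterexample to (4) has to approach stationary points and leave them infinitely often. We know of no earlier example of this kind for a CG method on a polynomial.

Our results involve the numbers
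$$\theta_j=\frac1{2-2^{1-\lfloor j/2\rfloor}}\quad(j\ge2),\qquad\text{so that}\qquad \theta_2=\theta_3=1,\quad\theta_4=\theta_5=\tfrac23,\quad\theta_6=\theta_7=\tfrac47,\ \ldots$$
For the algorithm of [1] with $m\ge2$ and $R\ge2$, under the assumptions of [1], we prove the following.

(i) Relation (4) holds if $n=m$ and can fail for every $n>m$.

(ii) Under (1), it holds if $f$ has a Łojasiewicz exponent $\theta<\theta_R$ at the cluster points, and the iterates converge if $\theta<\theta_{R+1}$. For $n\ge m+2$, both conclusions can fail at equality. Under (2), they can fail even at $\theta=1/2$.

(iii) Under (1), if $f$ is a polynomial near the closure of the run, then (4) holds for $R\le3$ and the iterates converge for $R=2$. For $n\ge4m+11$, each conclusion can fail for every larger $R$.

Like the theorem of [1], these statements concern all stepsizes allowed by the line search conditions. We do not claim that a particular code selects the steps in our examples.

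Section 2 recalls the algorithm and gives a way to recognize its runs. Section 3 proves the positive results, and Sect. 4 constructs the examples. Section 5 concludes.

## 2 The improved Dai–Kou CG algorithm

### 2.1 The two kinds of iterations

Let $\mathcal S_k=\operatorname{span}\{d_{k-1},\dots,d_{k-m}\}$. As in [1], these $m$ directions are supposed linearly independent, so $m\le n$. Fix $0\le\eta<1$, $0<\tilde\eta_0<\tilde\eta_1<1$ and $\epsilon_4>0$.

**(1) Standard CG iteration.** The direction is
$$d_{k+1}=-g_{k+1}+\max\Big\{\beta_k^{DK},\,-\eta\frac{|g_{k+1}^Td_k|}{\|d_k\|^2}\Big\}d_k, \tag{5}$$
except at a restart, where it is the negative gradient. A restart is made once at least $R$ steps have passed since the previous one; $R$ is the parameter MaxRestart of [1]. There is also an adaptive restart, which cannot occur as long as every step satisfies
$$\big|f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts_k\big|\le\epsilon_4. \tag{6}$$

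**(2) Subspace iteration.** If $\operatorname{dist}\{g_k,\mathcal S_k\}\le\tilde\eta_0\|g_k\|$, the algorithm takes quasi-Newton steps in $\mathcal S_k$. It returns to the CG iteration when the relative distance of the gradient from this subspace reaches $\tilde\eta_1$. We need only the following consequence of [1, Lemma 3.2]. Under Assumption 3.1 below, there are $\gamma_0,\gamma_1>0$ such that all subspace directions satisfy
$$\|d_k\|\le\gamma_0\|g_k\|,\qquad g_k^Td_k\le-\gamma_1\|g_k\|^2. \tag{7}$$

A *run* is an infinite sequence generated with stopping tolerance zero and stepsizes satisfying (2). The *age* of an index $k$ is $0$ if $k=0$ or if $d_k$ is a restart or subspace direction. Otherwise it is one more than the age of $k-1$. Ages are at most $R-1$.

**Remark 1** The pseudocode of [1] tests the restart counter for equality with $R$, and a subspace phase could carry the counter past that value. We read the test as "at least $R$". This is used only to bound the ages. The examples contain no subspace phase and are valid under both readings.

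### 2.2 Runs that never enter the subspace

**Lemma 2.1** *There is $\epsilon_*\in(0,1)$, depending only on $m$ and $\tilde\eta_0$, with the following property. Let $\{x_k\}$ have nonzero gradients and satisfy (6) and (2), with $s_k$ in place of $d_k$. Suppose that:*

*(a) if $R$ divides $k$, then $s_k$ is a positive multiple of $-g_k$;*

*(b) otherwise $g_k^Ts_{k-1}=0$, $y_{k-1}^Ts_k=0$, and $s_k$ is a combination of $-g_k$ and $s_{k-1}$ with positive coefficients;*

*(c) for each $k\ge1$ and $i=\max\{k-m,0\}$, the vectors $s_i,g_{i+1},\dots,g_k$, after normalization, lie within $\epsilon_*$ of the respective members of an orthonormal system.*

*Then $\{x_k\}$ is a run that never enters the subspace and restarts exactly at the multiples of $R$.*

*Proof* Suppose that $d_0,\dots,d_{k-1}$ are positive multiples of $s_0,\dots,s_{k-1}$. By (a) and (b), $\mathcal S_k=\operatorname{span}\{s_i,g_{i+1},\dots,g_{k-1}\}$. For small $\epsilon_*$, (c) gives $\operatorname{dist}\{g_k,\mathcal S_k\}>\tilde\eta_0\|g_k\|$. By (6), there is no adaptive restart.

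If $R$ divides $k$, the induction continues by (a). Otherwise a positive multiple of $s_k$ equals $-g_k+\beta d_{k-1}$ with $\beta>0$. The two orthogonality relations in (b) give $\beta=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}=\beta^{DK}_{k-1}$. So this vector is the direction (5). □

## 3 Convergence analysis

We work under the hypotheses of [1].

**Assumption 3.1** The function $f$ has an $L$-Lipschitz gradient on $\mathbb R^n$, and $\{x: f(x)\le f_0+\sum_k\bar\eta_k\}$ is bounded.

We say that $f$ has *Łojasiewicz exponent* $\theta\in[1/2,1]$ at $\bar x$ if $|f(x)-f(\bar x)|^\theta\le C\|g(x)\|$ near $\bar x$. A function that is analytic near $\bar x$ has such an exponent $\theta<1$ [13]. Put
$$\tau_k=\frac{\|d_k\|}{|g_k^Td_k|},\qquad \kappa_k=\tau_k\|g_k\|\ge1.$$

**Lemma 3.1** *Under Assumption 3.1, all directions of a run are descent directions. Along the indices of age $0$, we have $\kappa_k\le C$ and $g_k\to0$. If $k+1$ has positive age, then*
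$$\kappa_{k+1}\le C(1+\tau_k\|y_k\|). \tag{8}$$

*Proof* At age $0$, descent and $\kappa_k\le C$ follow from (7) or from $d_k=-g_k$. If the maximum in (5) is its second term, then $\|d_{k+1}+g_{k+1}\|\le\eta\|g_{k+1}\|$. This gives descent and $\kappa_{k+1}\le(1+\eta)/(1-\eta)$.

Otherwise put $q=g_{k+1}^Td_k/d_k^Ty_k$ and $W=\|g_{k+1}\|+|q|\|y_k\|$. By (2), $d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|$. Hence
$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-qg_{k+1}^Ty_k+q^2\|y_k\|^2\ge\frac{W^2}4,\qquad \|d_{k+1}\|\le W\Big(1+\frac{\tau_k\|y_k\|}{1-\sigma}\Big).$$
Since $W\ge\|g_{k+1}\|$, we obtain descent and (8).

The first condition in (2) gives $\sum|g_k^Ts_k|<\infty$. The second gives $\|s_k\|\ge(1-\sigma)/(L\tau_k)$. As $|g_k^Ts_k|=\|s_k\|/\tau_k$, we get $\tau_k\to\infty$. Thus $\|g_k\|=\kappa_k/\tau_k\to0$ at age $0$. □

**Remark 2** If $n=m$, then $\mathcal S_k=\mathbb R^n$ for $k\ge m$. The algorithm enters the subspace and never leaves it, so Lemma 3.1 gives (4).

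**Lemma 3.2** *Let Assumption 3.1 and (1) hold, and let $f$ have Łojasiewicz exponent $\theta$ at every cluster point of the run. Put $\Delta_k=f_k-\lim_i f_i$ and $e_i=\theta-2^i(2\theta-1)$. Then, for all large $k$ of age $j$,*
$$\tau_k\le C\Delta_k^{\,e_{\lfloor j/2\rfloor}-1}. \tag{9}$$

*Proof* The cluster set is compact and $f$ is constant on it. A finite cover gives $\Delta_k^\theta\le C\|g_k\|$ for large $k$. Also $\Delta_k$ decreases to zero, so we may assume $0<\Delta_k\le1$. By (1),
$$\|s_k\|\le\tau_k(\Delta_k-\Delta_{k+1})/\delta. \tag{10}$$
Use (8) first with $\|y_k\|\le\|g_k\|+\|g_{k+1}\|$ and then with $\|y_k\|\le L\|s_k\|$. Whenever $k+1$ has positive age, this gives
$$\tau_{k+1}\le C\big(\tau_k+\kappa_k\Delta_{k+1}^{-\theta}\big),\qquad \kappa_{k+1}\le C\big(1+\tau_k^2\Delta_k\big). \tag{11}$$
Since $e_0-1=-\theta$, Lemma 3.1 and the first inequality prove (9) for $j=0,1$.

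Let $j\ge2$ and $i=\lfloor j/2\rfloor$. By (11),
$$\tau_k\le C\big(\tau_{k-1}+\Delta_k^{-\theta}(1+\tau_{k-2}^2\Delta_{k-2})\big).$$
The numbers $e_i$ are nonincreasing and at most $1/2$. Induction on $j$ therefore gives $\tau_{k-1}\le C\Delta_k^{e_i-1}$ and $1+\tau_{k-2}^2\Delta_{k-2}\le C\Delta_k^{2e_{i-1}-1}$. Since $2e_{i-1}-\theta=e_i$, (9) follows. □

**Theorem 3.1** *Let Assumption 3.1 and (1) hold, let $R\ge2$, and let $f$ have Łojasiewicz exponent $\theta$ at every cluster point of the run.*

*(i) If $j\ge1$ and $\theta<\theta_{j+1}$, then $g_k\to0$ along the indices of age at most $j$. In particular, (4) holds if $\theta<\theta_R$.*

*(ii) If $\theta<\theta_{R+1}$, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point.*

*Proof* The number $e=e_{\lfloor i/2\rfloor}$ is positive exactly when $\theta<\theta_{i+2}$. In that case (9), (10) and concavity give, as in [7],
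$$\|s_k\|\le C\Delta_k^{e-1}(\Delta_k-\Delta_{k+1})\le\frac Ce\big(\Delta_k^e-\Delta_{k+1}^e\big)$$
for all large $k$ of age at most $i$. The lengths of these steps are therefore summable.

An iterate of age at most $j$ is reached from one of age $0$ by at most $j$ steps of age at most $j-1$. Taking $i=j-1$ and using Lemma 3.1 and the Lipschitz condition proves (i). Taking $i=R-1$ proves (ii). □

**Corollary 3.1** *Let Assumption 3.1 and (1) hold, and let $f$ be analytic near the cluster points. Then $g_k\to0$ along the ages $0,1,2$. Thus (4) holds if $R\le3$, and the iterates converge if $R=2$.*

*Proof* By compactness, one exponent $\theta<1=\theta_3$ serves all cluster points. □

## 4 Counterexamples

Throughout this section the parameters $\delta,\sigma,\epsilon,\bar\eta_k,\eta,\tilde\eta_0,\tilde\eta_1,\epsilon_4$ are arbitrary and fixed. We write $k=cR+j$ with $0\le j<R$, and call $c$ the cycle of $k$.

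### 4.1 A polynomial example

The iterates will lie on finitely many polynomial curves. The following lemma interpolates data along them.

**Lemma 4.1** *Let $X_\iota:\mathbb R\to\mathbb R^n$ be finitely many polynomial curves, indexed by integers $\iota$, with $X_\iota'(0)\ne0$ and last three coordinates $(t^{16},t^{17},\iota t^{16})$. Suppose that at most three curves share a base point $X_\iota(0)$, and that curves sharing one have pairwise nonparallel tangents there.*

*Let $F_\iota:\mathbb R\to\mathbb R$ and $G_\iota:\mathbb R\to\mathbb R^n$ be polynomial, with $F_\iota'=G_\iota^TX_\iota'$. If $X_\iota(0)$ is shared, suppose that $t^8$ divides $F_\iota$ and $t^4$ divides $G_\iota$. Then some polynomial $\Pi$ satisfies $\Pi\circ X_\iota=F_\iota$ and $\nabla\Pi\circ X_\iota=G_\iota$ for all $\iota$.*

*Proof* The restrictions of polynomials to $X_\iota$ form a subalgebra of $\mathbb R[t]$. It contains $t^{16}$ and $t^{17}$, hence every $t^i$ with $i\ge240$. It also contains an element $t+O(t^2)$, whose powers span $\mathbb R[t]$ modulo $t^{240}$. So it is all of $\mathbb R[t]$, and there is a polynomial $\pi_\iota$ with $\pi_\iota(X_\iota(t))=t$.

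Fix $\iota$ and let $l\ne\iota$. The restrictions to $X_\iota$ of the polynomials vanishing on $X_l$ form an ideal of $\mathbb R[t]$. The last three coordinates show that it contains $t^{16}$. It also contains the components of
$$X_\iota(t)-X_l\big(\pi_l(X_\iota(t))\big).$$
If the base points differ, this vector is nonzero at $t=0$, because $X_l(0)$ is the only point of $X_l$ whose last three coordinates vanish. The ideal then contains $1$. If the base points coincide, the vector has a nonzero derivative at $0$, and the ideal contains $t$.

For each $l\ne\iota$, choose a polynomial that vanishes on $X_l$ and restricts to $1$ or $t$ accordingly. Let $\chi_\iota$ be the product of their squares. It vanishes with its gradient on the other curves, and $\chi_\iota(X_\iota(t))=t^e$. Here $e\le4$, and $e=0$ if the base point is not shared.

Dropping the index, put
$$\tilde F=F/t^e,\qquad \tilde G=\big(G-\tilde F\,\nabla\chi\circ X\big)/t^e.$$
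These are polynomial, and $\tilde F'=\tilde G^TX'$. Hence
$$\Pi_\iota(x)=\tilde F(\pi(x))+\tilde G(\pi(x))^T\big(x-X(\pi(x))\big)$$
has value $\tilde F$ and gradient $\tilde G$ on $X$. Take $\Pi=\sum_\iota\chi_\iota\Pi_\iota$. □

**Theorem 4.1** *Let $m\ge1$, $R\ge3$ and $n\ge4m+11$. There are a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 3.1 and a run satisfying the strong Wolfe conditions such that:*

*(i) $f$ is a polynomial on an open ball containing the closure of the run;*

*(ii) the run never enters the subspace, and $\operatorname{dist}\{g_k,\mathcal S_k\}/\|g_k\|\to1$;*

*(iii) $\{x_k\}$ does not converge, and $\|g_k\|\ge1$ whenever $k\bmod R\ge3$.*

*Proof* The proof has four steps. All estimates are for $t\to0$.

**I. The curves.** Let $P=m+2$. Name $4P$ of the first $n-3$ coordinate vectors $u_i,a_i,b_i,\nu_i$, for $0\le i<P$. Extend $a_i,b_i,\nu_i$ with period $P$, and set $u_{i+P}=-u_i$. The points $v_0=0$, $v_{c+1}=v_c+u_c$ are the vertices of a simple closed polygon with $2P$ edges. Put
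$$\varphi_j=2R-j\quad(0\le j<R),\qquad \lambda_2=2t,\qquad \lambda_j=\frac{j-2}{R-2}\quad(3\le j\le R).$$

Define a continuous piecewise affine map $Y_c$ on $[0,1]$ as follows. It equals $\nu_0+\dots+\nu_{P-1}$ on $[0,\lambda_3]$. At $\lambda_j$, for $3\le j<R$, its derivative jumps by $-\mu_j\nu_{cR+j}$, where
$$\mu_j=\nu_{cR+j}^TY_c(\lambda_j)/\varphi_j .$$
By induction on $j$, each $\nu$-coordinate of $Y_c$ has slope in $[-\frac{R-3}{R+1},0]$ and values in $[\frac4{R+1},1]$. Hence $0<\mu_j\le1/(R+1)$.

Set $T_1=t^2a_c$, $T_2=tb_c-t^2(1-t)a_c$, and
$$\begin{aligned}
A_c(t)&=v_c-8\varphi_0t\,(u_c+u_{c-1})+\tfrac83\varphi_1t^3a_c+8\varphi_2t\,b_c,\\
B_c(t)&=A_{c+1}(t/2)-A_c(t)-t(T_1+2T_2).
\end{aligned}$$
The first $n-3$ coordinates of the curves are
$$\begin{aligned}
X_{c,0}&=A_c+(2t)^8Y_{c-1}(1),\\
X_{c,1}&=A_c+t(B_c+T_1+T_2),\\
X_{c,j}&=A_c+t(T_1+2T_2)+\lambda_jB_c+t^8Y_c(\lambda_j)\qquad(2\le j<R),
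\end{aligned}$$
where $Y_c(\lambda_2)$ means $Y_c(0)$. The last three coordinates are as in Lemma 4.1, with $\iota=(cR+j)\bmod 2PR$. The curves have period $2P$ in $c$. Put $X_{c,R}(t)=X_{c+1,0}(t/2)$. Up to $O(t^{16})$, this curve is given by the third formula with $j=R$.

For $j\le2$, the base point is $v_c$ and the tangent is $A_c'(0)+ju_c$. These three tangents are distinct and have the same nonzero $b_c$-component, so they are pairwise nonparallel. For $3\le j<R$, the base point $v_c+\lambda_ju_c$ is not shared, and the tangent has $b_c$-component $8\varphi_2(1-\lambda_j)\ne0$.

**II. The gradients.** Fix $c$ and omit it where possible. Let $D_j=(X_{j+1}-X_j)/l_j$, where $l_0=l_1=t$ and $l_j=\lambda_{j+1}-\lambda_j$ for $j\ge2$. Then $D_j=u+O(t)$ for all $j$, and
$$D_0-D_1=T_1+O(t^7),\qquad D_1-D_2=T_2+O(t^7),\qquad a^TD_0=O(t^3).$$
For $3\le j<R$ and $\nu=\nu_{cR+j}$, we have
$$D_{j-1}-D_j=t^8\mu_j\nu+O(t^{16}),\qquad \nu^TD_{j-1}=O(t^8).$$
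Let $N_j$ be the component of $D_{j-1}-D_j$ orthogonal to $D_{j-1}$. These estimates give
$$N_1=t^2\big(a+O(t^3)\big),\qquad N_2=t\big(b+O(t)\big),\qquad N_j=t^8\mu_j\big(\nu+O(t^8)\big)\quad(j\ge3). \tag{12}$$

Define $\omega_0=t^7$, $G_0=-\omega_0D_0/\|D_0\|^2$ and, for $1\le j<R$,
$$\omega_j=-G_{j-1}^TD_j,\qquad G_j=\omega_jN_j/\|N_j\|^2 .$$
Then
$$G_j^TD_{j-1}=0,\qquad G_j^TD_j=G_{j-1}^TD_j=-\omega_j,\qquad D_j=-N_j+\frac{D_j^TD_{j-1}}{\|D_{j-1}\|^2}D_{j-1}. \tag{13}$$

We estimate $\omega_j$ from the identity $\omega_j=\omega_{j-1}+G_{j-1}^T(D_{j-1}-D_j)$. First, $\omega_1=t^7(1+O(t))$. At the next step the leading terms cancel:
$$\omega_2=\omega_1\Big(1+t^{-2}\big(a+O(t^3)\big)^T\big(T_2+O(t^7)\big)\Big)=\omega_1\big(t+O(t^2)\big).$$
This drop in the slope is what allows a long step to satisfy (1). Next, $\omega_3=\omega_2+O(t^{15})$. Since consecutive vectors $\nu_k$ are orthogonal, $\omega_j=\omega_{j-1}+O(t^{16})$ for $j\ge4$. Thus $\omega_j=t^8(1+O(t))$ for $2\le j<R$.

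By (12), and up to scalar factors $1+O(t)$,
$$\begin{gathered}
G_0=-t^7\big(u+O(t)\big),\qquad G_1=t^5\big(a+O(t^3)\big),\qquad G_2=t^7\big(b+O(t)\big),\\
G_j=\mu_j^{-1}\big(\nu+O(t^8)\big)\quad(j\ge3).
\end{gathered} \tag{14}$$
The finitely many functions $G_{c,j}$ are rational and have no pole at $0$. Multiply them all by a common denominator normalized to equal $1$ at $0$, and scale the $\omega_j$ likewise. The $G_{c,j}$ become polynomial, and (13) and (14) remain valid.

**III. The function.** The definition of the curves gives
$$u^TX_0'=-8\varphi_0,\qquad a^TX_1'=8\varphi_1t^2+O(t^3),\qquad b^TX_2'=8\varphi_2+O(t),$$
and $\nu^TX_j'=8\mu_j\varphi_jt^7$ for $3\le j<R$. By (14), $G_j^TX_j'=8\varphi_jt^7+O(t^8)$ in every case. Hence
$$F_j(t):=\int_0^tG_j^TX_j'=\varphi_jt^8+O(t^9).$$
Lemma 4.1 provides a polynomial $\Pi$ with these values and gradients.

For small $t_0>0$, put $t_c=2^{-c}t_0$ and $x_{cR+j}=X_{c,j}(t_c)$. Let $f=\psi\Pi+(1-\psi)\|x\|^2$, where $\psi$ is smooth, has compact support, and equals $1$ on a large ball. Then Assumption 3.1 and (i) hold.

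**IV. The run.** Write $t=t_c$. Within a cycle, $f_k-f_{k+1}=t^8+O(t^9)$. At the last step of the cycle, the leading coefficient is $R+1-2R/2^8>1$. In all cases
$$0<-g_k^Ts_k=l_j\omega_j\le t^8+O(t^9).$$
Since $\delta<1$, the first Wolfe condition holds for small $t_0$.

By (13), $g_{k+1}^Ts_k=0$ except at the last step of a cycle. There, since $P\ge3$,
$$D_{c+1,0}(t/2)^TD_{c,R-1}(t)=u_{c+1}^TB_c(t)+u_c^TB_{c+1}(t/2)+O(t^2)=-4\varphi_0t+4\varphi_0t+O(t^2).$$
So $g_{k+1}^TD_{R-1}=O(t^9)=o(\omega_{R-1})$. The strong Wolfe conditions and (6) follow for small $t_0$.

Conditions (a) and (b) of Lemma 2.1 follow from the definition of $G_0$ and from (13). After normalization, $s_k$ is $u_c+O(t)$. The normalized $g_k$ is within $O(t)$ of $-u_c$, $a_c$, $b_c$ or $\nu_k$, according as $j=0$, $1$, $2$ or $j\ge3$. Since $P>m$, the vectors that arise in condition (c) lie on distinct coordinate axes. This proves (c) and (ii).

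Finally, every vertex $v_c$ is a cluster point, and $\|g_k\|=\mu_j^{-1}+O(t)\ge1$ for $j\ge3$. This proves (iii). □

So no fourth age can be added to the three in Corollary 3.1. The example also applies to a method with no periodic restart.

**Corollary 4.1** *For $R\ge4$ and small $t_0$, the sequence of Theorem 4.1 is generated by the PRP+ method without periodic restarts. It satisfies the strong Wolfe conditions and $g_k^Td_k=-\|g_k\|^2$, and (4) fails.*

*Proof* Within a cycle, $\beta_k^{PRP}=\beta_k^{DK}>0$. Let $k$ be the last index of cycle $c$, and put $t=t_c$. We have $\nu_k^TD_{c+1,0}(t/2)=-2^8(t/2)^7\nu_k^TY_c(1)$. By (14),
$$\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}=\frac{2^8\,\nu_k^TY_c(1)}{\mu_{R-1}}+O(t)\ge2^{10}+O(t)>1 .$$
So $\beta_k^{PRP}<0$, and PRP+ takes $d_{k+1}=-g_{k+1}$. □

### 4.2 Sharpness of the exponent and of the dimension

The next lemma shows that, with one extra variable, the Łojasiewicz inequality needs to be checked only on the prescribed points.

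**Lemma 4.2** *Let $h:\mathbb R^{n-1}\to\mathbb R$ have a Lipschitz gradient, and let $Z\subset\mathbb R^{n-1}$ be compact and nonempty. Suppose that $|h|^\theta\le C\|\nabla h\|$ on $Z$, where $\theta\in[1/2,1]$. Then there is $f:\mathbb R^n\to\mathbb R$, with a Lipschitz gradient and bounded level sets, such that $f(x,0)=h(x)$ and $\nabla f(x,0)=(\nabla h(x),0)$ for $x\in Z$. Moreover, $|f|^\theta\le C\|\nabla f\|$ on an open ball containing $Z\times\{0\}$.*

*Proof* By [14, Chap. VI, Theorem 2], there is a function $\varrho$ comparable to $\operatorname{dist}\{\cdot,Z\}$ and smooth off $Z$, where it satisfies $\|\nabla\varrho\|\le C$ and $\|\nabla^2\varrho\|\le C/\varrho$. For $z=(x,v)$, put
$$q(z)=\varrho(x)^2+v^2,\qquad \Psi(z)=v\sqrt{q(z)}.$$
The function $q$ has a Lipschitz gradient with $\|\nabla q\|\le C\sqrt q$. Hence $\nabla\Psi$ is locally Lipschitz on $\{q>0\}$, with a uniform constant. Also $|\Psi|\le q$ and $\|\nabla\Psi\|\le C\sqrt q$. So $\Psi$ has a Lipschitz gradient on $\mathbb R^n$ and vanishes with its gradient on $Z\times\{0\}$.

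Let $f(z)=h(x)+\Psi(z)+K\max\{\|z\|-r_0,0\}^2$, where the ball $\|z\|<r_0$ contains $Z\times\{0\}$. For large $K$ the level sets are bounded.

In that ball, $\partial f/\partial v\ge\sqrt q$. If $z^*$ is a point of $Z\times\{0\}$ nearest to $z$, it follows that $\|z-z^*\|\le C\|\nabla f(z)\|$, and then $\|\nabla f(z^*)\|\le C\|\nabla f(z)\|$. Therefore
$$|f(z)|\le|f(z^*)|+\|\nabla f(z^*)\|\|z-z^*\|+C\|z-z^*\|^2\le C\|\nabla f(z)\|^{1/\theta}+C\|\nabla f(z)\|^2 .$$
The gradient is bounded on the ball and $1/\theta\le2$, which proves the claim. □

**Theorem 4.2** *Let $n>m\ge2$ and $R\ge2$, and let $r$ be an integer with $0\le2r<R$. There are a function $f$ satisfying Assumption 3.1 and a run satisfying the strong Wolfe conditions such that:*

*(i) the run never enters the subspace and does not converge;*

*(ii) $\|g_k\|\ge1/2$ whenever $k\bmod R>2r$;*

*(iii) if $n\ge m+2$, then $f$ has Łojasiewicz exponent $\theta_{2r+2}$ at every cluster point.*

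*If only the improved Wolfe conditions (2) are required, the exponent in (iii) can be taken to be $1/2$.*

*Proof* We construct the run in $\mathbb R^{m+1}$, in four steps.

**I. The limiting directions.** Choose $\nu_0,\nu_1,\dots$ successively among the signed coordinate vectors, with $\nu_k$ orthogonal to $\nu_i$ for every nonnegative $i$ in
$$\{k-1,\dots,k-m+1\}\cup\{R\lfloor(k-m)/R\rfloor\}.$$
This excludes at most $m$ axes. Put $u_c=-\nu_{cR}$, and choose its sign so that the walk $v_0=0$, $v_{c+1}=v_c+u_c$ stays in $\{0,1\}^{m+1}$.

If $\max\{k-m,0\}\le i<k$, then $R\lfloor i/R\rfloor$ belongs to the displayed set, so $\nu_k\perp u_{\lfloor i/R\rfloor}$. In particular, $\nu_{cR+j}\perp u_c$ for $0<j<R$, and
$$u_{\lfloor i/R\rfloor},\ \nu_{i+1},\ \dots,\ \nu_k\quad\text{are orthonormal for } i=\max\{k-m,0\}. \tag{15}$$

**II. One cycle.** Fix $c$, and write $u$ for $u_c$ and $\nu_j$ for $\nu_{cR+j}$. Put $\zeta=\epsilon_*/2$ and, for small $t>0$,
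$$\Gamma=t^{2^r},\qquad M_i=t^{2^r-2^i}\quad(0\le i\le r),\qquad E=\Gamma M_0 .$$
Then $\Gamma=E^{\theta_{2r+2}}$, $M_r=1$ and $M_{i+1}/M_i=M_i/\Gamma$. For $0\le i<r$ and $2r<j<R$, define
$$\hat G_{2i+1}=M_i\nu_{2i+1},\qquad \hat G_{2i+2}=\Gamma(\nu_{2i+2}-\zeta\nu_{2i+1}),\qquad \hat G_j=\nu_j .$$
Starting from $G_0=-\Gamma u$ and $p_0=u/\Gamma$, set, for $1\le j<R$,
$$G_j=\hat G_j-\frac{\hat G_j^Tp_{j-1}}{u^Tp_{j-1}}\,u,\qquad b_j=1-\frac{G_j^TG_{j-1}}{\|G_j\|^2},\qquad p_j=-\frac{G_j}{\|G_j\|^2}+b_jp_{j-1}.$$
These definitions give
$$G_j^Tp_{j-1}=0,\qquad G_j^Tp_j=G_{j-1}^Tp_j=-1. \tag{16}$$

We claim that, as $t\to0$,
$$p_j/\|p_j\|\to u,\qquad \|p_j\|\asymp M_{\min\{\lfloor j/2\rfloor,r\}}/E, \tag{17}$$
where $\asymp$ denotes equality up to bounded positive factors. This is true for $j=0$.

If (17) holds for $j-1$, then $G_j=\hat G_j+o(\|\hat G_j\|)$, because $\hat G_j\perp u$. For odd $j\le2r+1$, we have $\|G_{j-1}\|=o(\|G_j\|)$, so $b_j\to1$. For $j>2r+1$, the relation $\nu_j\perp\nu_{j-1}$ also gives $b_j\to1$. For $j=2i+2\le2r$,
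$$b_j=\Big(\frac{\zeta}{1+\zeta^2}+o(1)\Big)\frac{M_i}{\Gamma}\asymp\frac{M_{i+1}}{M_i}.$$
In all three cases $b_j>0$ and $b_j\|G_j\|/\Gamma\to\infty$. Since $\|p_{j-1}\|\ge1/(C\Gamma)$, the first term of $p_j$ is negligible compared with the second. This proves (17).

**III. Placing the cycles.** Call $k=cR+j$ *near* if $j\le2r$, and *far* otherwise. Only finitely many tuples $(v_c,u_c,j,\nu_k)$ occur at far indices. Assign distinct points
$$w_k=v_c+\lambda_ku_c,\qquad (j-1)/R<\lambda_k<j/R,$$
to distinct tuples. Let $\varepsilon_c=2^{-c}\varepsilon_0$ with $\varepsilon_0$ small, and let $z_c=v_c+\varepsilon_c^2\nu_0$.

In cycle $c$, put $\xi_0=0$ and $\xi_{j+1}=\xi_j+l_jp_j/\|p_j\|$. Here $l_j=M_{\lfloor j/2\rfloor}$ for $j<2r$, and $l_{2r},\dots,l_{R-1}$ are the successive differences of
$$0,\quad\lambda_{cR+2r+1}+\varepsilon_c,\quad\dots,\quad\lambda_{cR+R-1}+\varepsilon_c,\quad1 .$$
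As $t\to0$, we have $\xi_R\to u_c$. The pair $(\xi_j,G_j)$ tends to $(0,0)$ at near indices and to $((\lambda_k+\varepsilon_c)u_c,\nu_k)$ at far indices.

Choose $t=t_c$ successively, so small that the following hold:

- all these limits are attained to within $\varepsilon_c^3$, and all the relative errors in Step II are at most $\varepsilon_c^3$;
- $t_c\le\varepsilon_c$, $E_c\le\varepsilon_c^6$ and, for $c\ge1$, $E_c\le E_{c-1}/2$;
- for $c\ge1$, $\Gamma_c\|p_{R-1}\|\le\sigma$, where $p_{R-1}$ belongs to cycle $c-1$.

Both $\xi_R$ and $z_{c+1}-z_c$ equal $u_c+O(\varepsilon_c^2)$. So there are a rotation $Q_c=I+O(\varepsilon_c^2)$ and a number $q_c=1+O(\varepsilon_c^2)$ with $q_cQ_c\xi_R=z_{c+1}-z_c$. Prescribe
$$x_k=z_c+q_cQ_c\xi_j,\qquad g_k=Q_cG_j,\qquad f_k=\sum_{i\ge k}|g_i^Ts_i| .$$

By (16) and (17), $-g_k^Ts_k=q_cl_j/\|p_j\|\le CE_c$. The constant is uniform, because only finitely many patterns of directions occur in a cycle. Hence
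$$0<f_k\le CE_c,\qquad f_k^{\,\theta_{2r+2}}\le C\Gamma_c\le C\|g_k\|. \tag{18}$$

Since $f_{k+1}=f_k+g_k^Ts_k$, the first Wolfe condition holds. The strong curvature condition follows from (16) within a cycle, and from the last requirement on $t_{c+1}$ at its end. For small $\varepsilon_0$, (6) holds as well.

Conditions (a) and (b) of Lemma 2.1 follow from the definition of $p_j$, from (16) and from $b_j>0$. Condition (c) follows from (15), (17) and the choice of $\zeta$. Moreover $\|z_{c+1}-z_c\|\to1$, and $\|g_k\|\ge1/2$ at far indices. So (i) and (ii) hold once the data are interpolated.

**IV. The function.** Embed the data in $\mathbb R^{n'}$, where $n'=\max\{m+1,n-1\}$. Let $h_0$ be smooth with compact support, equal to $0$ near each $v_c$ and to $\nu_k^T(x-w_k)$ near each of the finitely many points $w_k$. It does not depend on $\varepsilon_0$. Put
$$\rho_k=\varepsilon_c/8\quad(k\text{ far}),\qquad \rho_k=\max\{\|g_k\|,\sqrt{E_c}\}/8\quad(k\text{ near}).$$

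For small $\varepsilon_0$, the balls with centers $x_k$ and radii $\rho_k$ are pairwise disjoint, for the following reasons.

- A far iterate equals $w_k+\varepsilon_cu_c+O(\varepsilon_c^2)$. Far iterates with the same $w_k$ belong to different cycles, so their values of $\varepsilon_c$ differ by a factor of at least $2$.
- The near balls of cycle $c$ lie within $O(\varepsilon_c^3)$ of $z_c$. This separates them from all far balls and from the near balls of other cycles.
- Two near iterates of one cycle, at positions $j<j'$, are at least $l_{j'-1}/2$ apart. Both radii are less than $l_{j'-1}/6$, because $\Gamma=tM_0$, $\sqrt E=\sqrt t\,M_0$, and $\|G_{2i+1}\|$ is close to $M_i=l_{2i}$.

The residuals $\tilde f_k=f_k-h_0(x_k)$ and $\tilde g_k=g_k-\nabla h_0(x_k)$ satisfy
$$|\tilde f_k|\le C\rho_k^2,\qquad\|\tilde g_k\|\le C\rho_k .$$
At near indices this follows from (18). At far indices both residuals are $O(\varepsilon_c^2)$, because $\nu_k\perp u_c$.

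Let $\psi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Define
$$h(x)=h_0(x)+\sum_k\psi\Big(\frac{x-x_k}{\rho_k}\Big)\big(\tilde f_k+\tilde g_k^T(x-x_k)\big).$$
The terms of the series have disjoint supports, uniformly bounded Hessians, and $C^1$ norms tending to zero. So $h$ has a Lipschitz gradient and interpolates the data.

If $n=m+1$, take $f=h+\max\{\|x\|-r_0,0\}^2$ with $r_0$ large. If $n\ge m+2$, apply Lemma 4.2 to the closure $Z$ of $\{x_k\}$. Its hypothesis holds by (18) and continuity. This proves (iii).

For the last assertion, prescribe $f_k=0$ instead, and choose $t_c$ so small that also $|g_k^Ts_k|\le\bar\eta_k$ throughout cycle $c$. Step IV then applies with $\theta=1/2$. After adding $1$ to $f$, we have $f_{k+1}=f_k=1$ and $\delta g_k^Ts_k+\bar\eta_k\ge0$, so (2) holds. □

**Remark 3** The choice $r=\lfloor R/2\rfloor-1$ shows that (4) can fail at $\theta=\theta_R$. The choice $r=\lceil R/2\rceil-1$ shows that the iterates can fail to converge at $\theta=\theta_{R+1}$. More generally, for $1\le j<R$, the choice $r=\lfloor(j-1)/2\rfloor$ keeps the gradients of age $j$ away from zero at $\theta=\theta_{j+1}$. Thus every threshold in Theorem 3.1 is sharp when $m\ge2$ and $n\ge m+2$.

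## 5 Conclusions

For $m\ge2$ and $R\ge2$, the conclusion $\liminf\|g_k\|=0$ of [1] can be replaced by a limit, with no further hypothesis, only when the memory equals the dimension. Under the standard Wolfe conditions and for $n\ge m+2$, the exact Łojasiewicz threshold for the replacement is $\theta_R$. It approaches $1/2$ exponentially fast as $R$ grows. For polynomials in dimension at least $4m+11$, the longest restart period that guarantees the limit is three. The orthogonality test is never triggered in any of the examples.

These results concern cluster points. With a positive stopping tolerance, all the runs above terminate. We have not determined the least dimension of a polynomial example, or whether $\theta_R$ remains sharp when $n=m+1$.
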